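\documentclass[12pt]{article}
\usepackage[letterpaper,margin=.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The interaction order of sparse tensor factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Tensor factorizations of contingency tables are valued for capturing interactions that log-linear models of low order omit. We determine how high the order of a log-linear model must be to reproduce, within a fixed Kullback--Leibler error, every sparse PARAFAC table with $k$ classes and $s$ active variables per class. For $k\le s$, the logarithm of this order is, up to constants,
\[
\min\Big\{k,\ \sqrt{k\log\big(1+(\log s)^2/k\big)}\Big\}.
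\]
The number of variables, the numbers of categories and the baseline are arbitrary, and no separation or positivity is assumed. There is a transition at $k\asymp(\log s)^2$. Well below it the order is $s^{o(1)}$. Well above it, provided $k=s^{o(1)}$, the order is $s^{1/2+o(1)}$. Without sparsity, order $e^{O(k)}$ suffices however many variables there are, and order $e^{\Omega(k)}$ is necessary in the worst case, even for a small fixed $L_1$ error.

\vspace*{.2in}
\noindent\textsc{Keywords}: Contingency table; Latent class model; Log-linear model; Maximum entropy; PARAFAC; Polynomial approximation.

\section{Introduction}

A contingency table on many variables has far more cells than can be estimated, and two ways of reducing its dimension are in common use. A log-linear model discards the interactions above some order. A latent class model, or nonnegative PARAFAC factorization, writes the table as a mixture of a few independence tables (Dunson and Xing, 2009). Zhou, Bhattacharya, Herring and Dunson (2013) adapted the second approach to high dimensions by letting each class depart from a common baseline in only a few variables. One of their main arguments for this sparse PARAFAC (sp-PARAFAC) model is that it retains interactions of high order. Their simulations also show that the induced prior shrinks an interaction more strongly as its order grows.

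This leaves open how much high order structure a factorized table really contains. Counting nonzero coefficients does not help, since two classes can already produce interactions of every order. The relevant quantity is the order at which a log-linear model fits essentially as well as the factorization. It is not evident that this order stays bounded as variables are added. Classes then become better separated, and the log probability approaches a maximum of additive functions whose range grows without limit.

We determine the worst-case order, up to a constant power, in terms of the rank $k$ and the sparsity $s\ge k$. The answer has two sides. Every latent class model is close to a log-linear model whose order depends only on the number of classes and the accuracy. However, a small number of classes can force a large order: for any $\delta>0$, a constant multiple of $(\log s)^2$ classes can require order $s^{1/2-\delta}$. The exponent $1/2$ cannot be exceeded with $s^{o(1)}$ classes.

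\section{Two Models for Tables}

\subsection{Sparse PARAFAC}

Let $x=(x_1,\ldots,x_p)$ index the cells, with $x_j\in\{1,\ldots,d_j\}$. A probability tensor has rank at most $k$ if
\begin{equation}\label{eq:model}
\pi(x)=\sum_{h=1}^k\nu_hP_h(x),\qquad P_h(x)=\prod_{j=1}^p\lambda^{(j)}_{hx_j},
\end{equation}
where $\nu$ and the $\lambda_h^{(j)}$ are probability vectors. The factorization is \emph{$s$-sparse} if there are baseline vectors $\lambda_0^{(j)}$ and sets $S_h$ with $|S_h|\le s$ such that $\lambda_h^{(j)}=\lambda_0^{(j)}$ for $j\notin S_h$. Standard PARAFAC is the case $s=p$.

\subsection{Interaction order}

A function of $x$ has \emph{order} at most $t$ if it is a sum of functions that each involve at most $t$ variables. The order of a product is at most the sum of the orders of its factors. Let $\mathcal L_t$ be the set of positive probability tensors $\psi$ for which $\log\psi$ has order at most $t$. This is the log-linear model with all $t$-way interactions. Define
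\[
D_t(\pi)=\inf_{\psi\in\mathcal L_t}\KL(\pi\,\|\,\psi),\qquad
t_\eps(\pi)=\min\{t\ge1:D_t(\pi)\le\eps\}.
\]
Thus $D_t(\pi)$ is the excess logarithmic loss of the best model of order $t$. It also equals the divergence of $\pi$ from the maximum entropy table with the same $t$-way margins (Csisz\'ar and Shields, 2004, Section 3). So $t_\eps(\pi)$ is the order of the margins from which maximum entropy recovers $\pi$. The error $\eps$ refers to the whole table and is not divided by $p$.

Our object of study is $T_\eps(k,s)$, the supremum of $t_\eps(\pi)$ over all $s$-sparse factorizations with at most $k$ classes.

\section{The Order Required}

\subsection{Preliminaries}

Most work comparing the two models runs in the opposite direction. Mont\'ufar (2013) bounds the number of mixture components needed to represent exponential families, and Johndrow, Bhattacharya and Dunson (2017) bound the PARAFAC rank of a sparse log-linear model. In our direction, the closest result is that of Kahle (2010): a table with fewer than $2^t$ nonzero cells lies in the closure of $\mathcal L_t$. When all classes are point masses, order $\lfloor\log_2k\rfloor+1$ therefore suffices.

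Among binary tables of rank at most $k$, the margins of order $2k$ determine the table (Chen and Moitra, 2019). That does not bound $D_t$, because the maximum entropy table need not have low rank. Our lower bounds show that the two orders can be exponentially far apart. For Gaussian mixtures, Gatmiry, Kelner and Lee (2024) and Chen, Kontonis and Shah (2024) approximate the score by piecewise polynomials. Here a single function of low order must serve all classes, and it must be controlled in every cell because it is exponentiated.

\subsection{Assumptions}

The upper bounds assume only \eqref{eq:model} and, where stated, sparsity. Weights and probabilities may be zero, and classes may coincide. The supremum defining $T_\eps$ ranges over all $p$, all $d_j$ and all baselines. The lower bounds use binary variables, the uniform baseline, and class probabilities in $[1/4,3/4]$.

Throughout, $0<\eps\le1$ and $s\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may differ between occurrences. Put
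\[
\Psi(k,u)=\sqrt{k\log(1+u^2/k)},\qquad \Phi(k,s)=\min\{k,\Psi(k,\log s)\}.
\]

\subsection{Main results}

\begin{theorem}\label{thm:main}
For $1\le k\le s$,
\[
c\,e^{c\,\Phi(k,s)}\le T_\eps(k,s)\le(2/\eps)^C e^{C\,\Phi(k,s)}.
\]
The lower bound also holds for $k>s$.
\end{theorem}

The function $\Phi$ is of size $k$ until $k\asymp\log\log s$. It is then of size $\sqrt{k\log\log s}$ while $k$ is at most a fixed power of $\log s$ smaller than two. It levels off at size $\log s$ when $k\asymp(\log s)^2$. Beyond that point we can identify the exponent.

\begin{theorem}\label{thm:root}
For all $k$ and $s$, $T_\eps(k,s)\le\sqrt s\,(2k\log s/\eps)^C$. For every $\delta>0$ there is $C_\delta$ such that $T_\eps(k,s)\ge s^{1/2-\delta}$ whenever $s\ge C_\delta$ and $k\ge C_\delta(\log s)^2$. Consequently, for fixed $\eps$ and $s\to\infty$,
\[
\frac{\log T_\eps(k,s)}{\log s}\longrightarrow
\begin{cases}
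0&\text{if }k/(\log s)^2\to0,\\
1/2&\text{if }k/(\log s)^2\to\infty\text{ and }k=s^{o(1)}.
\end{cases}
\]
\end{theorem}

The next result drops sparsity. Its lower bound is in $L_1$, which by Pinsker's inequality is stronger than a lower bound in divergence.

\begin{theorem}\label{thm:dense}
Every probability tensor of rank at most $k$ satisfies $t_\eps(\pi)\le(2/\eps)^Ce^{Ck}$. Conversely, there is an absolute $\eps_0>0$ such that, for $k\ge C$ and all $p$ sufficiently large in terms of $k$, some binary tensor of rank at most $k$ satisfies $\|\pi-\psi\|_1\ge\eps_0$ for every $\psi\in\mathcal L_t$ with $t\le e^{ck}$.
\end{theorem}

Sparsity enters the upper bounds through the distances between classes,
\[
R_{hl}=\Big\{\sum_{j=1}^p\sum_{i=1}^{d_j}\Big(\sqrt{\lambda^{(j)}_{hi}}-\sqrt{\lambda^{(j)}_{li}}\Big)^2\Big\}^{1/2},\qquad
R=\max_{h,l}R_{hl},\qquad\Lambda=\log(e+R).
\]
An $s$-sparse factorization has $R\le2\sqrt s$. The following bound also covers many weak signals.

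\begin{theorem}\label{thm:R}
Every tensor \eqref{eq:model} satisfies
$t_\eps(\pi)\le(2k\Lambda/\eps)^C\min\{1+R,\ e^{C\Psi(k,\Lambda)}\}$.
\end{theorem}

\begin{remark}
The lower bounds concern approximation error. They therefore apply, at every sample size, to any estimator with values in $\mathcal L_t$ and to every draw from a posterior supported on $\mathcal L_t$.
\end{remark}

\section{Outline of the Construction}

The approximating log-linear model is built in four steps. Details are in the appendix.
\begin{enumerate}
\item The conditional probability of class $h$ given $x$ is approximated on the classes near $h$. We use Jackson's theorem with amplification, as in Diakonikolas et al.\ (2010). We also use the finer resolution of polynomials near the end of an interval, as in Paturi (1992).
\item This approximation is damped on the distant classes. Each damping factor must overcome the growth of the earlier ones, and the resulting recursion produces $\Psi$.
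\item The approximate class probabilities are inserted into the Gibbs variational formula. A squared penalty turns the result into a minorant of $\log\pi$ in every cell, which controls the normalizing constant. Squaring to obtain one-sided approximations is familiar from Bazzi (2009).
\item The remaining dependence on $R$ is removed by splitting the classes recursively. Moitra and Valiant (2010) use a recursion over scales of this kind for learning Gaussian mixtures.
\end{enumerate}
For the lower bounds we place exchangeable classes at many scales, in a way reminiscent of the nodes of Newman (1964). Lagrange interpolation shows that a polynomial of low degree which fits the distant classes cannot fall between the nearby ones.

\section{Discussion}

The results give a precise form to the claim that factorizations capture interactions beyond the reach of log-linear models. With a fixed number of classes, a bounded order is enough. The order can nevertheless be exponential in the rank, and it can be nearly $\sqrt s$ when the rank is only polylogarithmic in $s$.

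These are worst-case statements about approximation, and they do not provide a fitting algorithm. Tables drawn from a given prior may need a much lower order. We have not identified the constants in Theorem \ref{thm:main}, or the exponent of $s$ when $k$ is a fixed power of $s$. The $L_1$ lower bound is proved only when sparsity is unrestricted.

\appendix
\section{Appendix}

We write $\E_m$ and $\|\cdot\|_{m,q}$ for expectation and $L_q$ norm under $P_m$.

\subsection{Proof of Theorem \ref{thm:R}}

\paragraph{Reduction.} Call a factorization \emph{$K$-regular}, where $K\ge2$, if its entries are positive and
\[
\nu_h\ge1/K,\qquad\lambda^{(j)}_{hi}/\lambda^{(j)}_{li}\le K(1+R_{hl})^2\quad\text{for all }h,l,j,i.
\]
In particular $k\le K$. We reduce to this case with $K=32k/\eps$.

Categories of probability zero in all classes can be deleted, since main effects tending to $-\infty$ remove them. Let $\delta=\eps/(8k)$. Put $\kappa_{hl}=\delta(1+R_{hl})^{-2}$ for $l\ne h$ and $\kappa_{hh}=1-\sum_{l\ne h}\kappa_{hl}$. Define $\tilde\pi$ by
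\[
\tilde\lambda_h^{(j)}=\sum_l\kappa_{hl}\lambda_l^{(j)},\qquad\tilde\nu_h=(1-k\delta)\nu_h+\delta.
\]
For probability vectors $\lambda,\mu$ and $\theta\le1/2$,
\[
\chi^2\big(\lambda\,\|\,(1-\theta)\lambda+\theta\mu\big)\le\theta\sum_i\frac{(\lambda_i-\mu_i)^2}{\lambda_i+\mu_i}\le2\theta\sum_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2 .
\]
The vector $\tilde\lambda_h^{(j)}$ is the average of $\lambda_h^{(j)}$ and $k-1$ such mixtures with $\theta=k\kappa_{hl}$. By convexity, $\sum_j\chi^2(\lambda_h^{(j)}\|\tilde\lambda_h^{(j)})\le2k\delta\le1/4$. Hence each $R_{hl}$ changes by at most one, and
\[
1+\chi^2(\pi\,\|\,\tilde\pi)\le e^{2k\delta}\sum_h\nu_h^2/\tilde\nu_h\le e^{\eps/2}.
\]
The triangle inequality gives $\kappa_{hm}/\kappa_{lm}\le(1+R_{hl})^2/\delta$ for all $m$. So $\tilde\pi$ is $K$-regular.

Suppose $g\le\log\tilde\pi$ everywhere and $\|\log\tilde\pi-g\|_{L_2(\tilde\pi)}\le\eps/4$. Then $\sum_xe^{g(x)}\le1$, so $\psi\propto e^g$ satisfies
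\begin{equation}\label{eq:reduce}
\KL(\pi\|\psi)\le\KL(\pi\|\tilde\pi)+\E_\pi(\log\tilde\pi-g)\le\eps/2+e^{\eps/4}\eps/4\le\eps.
\end{equation}
It thus suffices to construct minorants for regular factorizations. We drop the tildes.

\paragraph{Basic estimates.} Say that $Z=\text{const}+\sum_jZ_j(x_j)$ has \emph{type $(\sigma,b)$ at $h$} if $|Z_j|\le b$ and $\sum_j\E_hZ_j^2\le\sigma^2$. Applying the triangle and Cauchy--Schwarz inequalities to the square roots of the class probabilities shows that
\begin{equation}\label{eq:type}
Z\text{ has type }(\sigma+bR_{hm},b)\text{ at }m,\qquad|\E_mZ-\E_hZ|\le R_{hm}(2\sigma+bR_{hm}).
\end{equation}
Bernstein's inequality then gives
\begin{equation}\label{eq:tail}
P_m\{|Z-\E_hZ|>4(\sigma y+by^2)\}\le2e^{-y^2}\qquad(y\ge R_{hm}).
\end{equation}
If a random variable satisfies $\Pr(Y>y)\le Ne^{-y^2}$ for all $y\ge y_0>0$, then
\begin{equation}\label{eq:mom}
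\E\{(Y/y_0)^n;\,Y>y_0\}\le2Ne^{-y_0^2}\qquad(0\le n\le y_0^2).
\end{equation}
This follows from $(y/y_0)^n\le e^{(y^2-y_0^2)/2}$ by integrating the tail.

Let $a_h=\log(\nu_hP_h)$, which has order one, and let $\omega_h=e^{a_h}/\pi$. By regularity, $a_l-a_h$ has type $(\sigma,b)$ at $h$ with
\begin{equation}\label{eq:loglik}
\sigma,\ b,\ |\E_h(a_l-a_h)|\le\{K(2+R_{hl})\}^C,\qquad\text{so}\qquad\|a_l-a_h\|_{m,q}\le\{Kq(2+R)\}^C.
\end{equation}
Here we used $|\log u|\le2|\sqrt u-1|\max(1,u^{-1/2})$, $\KL\le\chi^2$ and \eqref{eq:tail}. Since Hellinger affinities multiply,
\begin{equation}\label{eq:aff}
\E_he^{(a_l-a_h)/2}\le\sqrt K e^{-R_{hl}^2/2}.
\end{equation}
Finally, when $R_{hl}>0$ put
\[
\xi=\sum_j\frac{\lambda^{(j)}_{lx_j}-\lambda^{(j)}_{hx_j}}{\lambda^{(j)}_{lx_j}+\lambda^{(j)}_{hx_j}},\qquad
\Delta=\sum_{j,i}\frac{(\lambda^{(j)}_{li}-\lambda^{(j)}_{hi})^2}{\lambda^{(j)}_{li}+\lambda^{(j)}_{hi}}\ge R_{hl}^2,\qquad
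z_{hl}=\frac{\xi-\E_h\xi}{\Delta}.
\]
Then
\begin{equation}\label{eq:z}
\E_hz_{hl}=0,\quad\E_lz_{hl}=1,\quad z_{hl}\text{ has type }(R_{hl}^{-1},R_{hl}^{-2})\text{ at both }h\text{ and }l.
\end{equation}

\paragraph{The minorant.} Write $\Theta=\min\{1+R,e^{C\Psi(k,\Lambda)}\}$. The following lemma is proved in Section \ref{sec:post}.

\begin{lemma}\label{lem:post}
Let $\pi$ be $K$-regular and let $L\ge\max(C,K,\Lambda)$ be an integer. For each $h$ there is a function $v_h$ of order at most $L^C\Theta$ with $\|v_h-\sqrt{\omega_h}\|_{m,L}\le e^{-L}$ for all $m$.
\end{lemma}

\begin{lemma}\label{lem:minor}
Let $\pi$ be $K$-regular, $q\ge2$ and $0<\eta\le1$. There is a function $g\le\log\pi$ of order at most $(Kq\Lambda/\eta)^C\Theta$ with $\|\log\pi-g\|_{m,q}\le\eta$ for all $m$.
\end{lemma}

\begin{proof}
Put $b_h=a_h-a_1$, $M=\log\pi-a_1$, $V=2(\log k)^2+2\sum_hb_h^2$ and $n=\lceil4k/\eta\rceil$. For a vector $\alpha$ of $k$ nonnegative integers with sum $n$, let
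\[
F_\alpha=\sum_h\frac{\alpha_h}{n}\Big(b_h-\log\frac{\alpha_h}{n}\Big)=M-\KL(\alpha/n\,\|\,\omega).
\]
This function has order one. Also $F_\alpha\le M$, and both $|F_\alpha|$ and $|M|$ are at most $\sqrt V$. Define $\Gamma(w)=\sum_\alpha\binom n\alpha w^\alpha F_\alpha$. For $w\ge0$ with sum $W$ we have $\Gamma(w)\le W^nM$. Taking multinomial expectations in $\KL\le\chi^2$ gives $\Gamma(\omega)\ge M-(k-1)/n\ge M-\eta/4$.

Take $w_h=v_h^2$ from Lemma \ref{lem:post} and set
\[
g=a_1+\Gamma(w)-\eta/4-(W^n-1)^2V/\eta.
\]
Since $|(W^n-1)M|\le\eta/4+(W^n-1)^2V/\eta$, we have $g\le\log\pi$ everywhere.

Let $E=(1+\sum_h|w_h-\omega_h|)^n-1$. It bounds both $|W^n-1|$ and $\sum_\alpha\binom n\alpha|w^\alpha-\omega^\alpha|$. Therefore
\[
0\le\log\pi-g\le\eta/2+E\sqrt V+E^2V/\eta.
\]
We have $\|w_h-\omega_h\|_{m,L/2}\le3e^{-L}$. If $L\ge8nq$, it follows that $\|E\|_{m,4q}\le(1+3ke^{-L})^n-1$. By \eqref{eq:loglik}, $\|\sqrt V\|_{m,4q}\le\{Kq(2+R)\}^C$. Choosing $L=\lceil(Kq\Lambda/\eta)^C\rceil$ makes the product of these two norms at most $\eta/4$, and H\"older's inequality gives the error bound. The order of $g$ is at most $4nL^C\Theta+2$.
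\end{proof}

Theorem \ref{thm:R} follows from \eqref{eq:reduce} with $q=2$ and $\eta=\eps/4$. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:main}--\ref{thm:dense}}

\paragraph{Theorem \ref{thm:dense}.} We may again assume $K$-regularity with $K=32k/\eps$. If $f$ has order at most $t$ and $q$ is an even integer, then
\begin{equation}\label{eq:transfer}
\|f\|_{m,q}\le(1+\chi)^{t/2}\|f\|_{h,2q},\qquad\chi=\sum_j\chi^2(\lambda_m^{(j)}\|\lambda_h^{(j)})\le\{K(2+R_{hm})\}^C.
\end{equation}
Indeed, expand $P_m/P_h=\sum_S\prod_{j\in S}(\lambda^{(j)}_{mx_j}/\lambda^{(j)}_{hx_j}-1)$. The terms are orthogonal under $P_h$, and those with $|S|>qt$ are orthogonal to $f^q$. The others have total squared norm at most $\sum_{i\le qt}\chi^i/i!\le(1+\chi)^{qt}$. Cauchy--Schwarz gives \eqref{eq:transfer}.

For a set $A$ of classes, let $M_A=\log\sum_{h\in A}e^{a_h}$. Put
\[
\eta=\eps/(4k),\qquad q_n=2\cdot8^{k-n},\qquad\Lambda_*=C_0KJ^{2k}.
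\]
The absolute integer $J\ge8$ is fixed below, and $C_0$ is then taken large. If $A$ has diameter at most $e^{\Lambda_*}$ in the distances $R_{hl}$, apply Lemma \ref{lem:minor} to its normalized submixture with $q=q_1$. Since $k\le\log\Lambda_*$, this gives a minorant of $M_A$ with error $\eta$ and order at most $t_*=\lceil\Lambda_*^C\rceil$.

We prove by induction on $n=|A|$ that there is $g_A\le M_A$ of order at most $t_n=t_*J^{n-1}$ with
\[
\|M_A-g_A\|_{m,q_n}\le n\eta\qquad(m\in A).
\]
The case $n=k$, with \eqref{eq:reduce}, proves the bound.

It remains to treat a set $A$ of diameter $R>e^{\Lambda_*}$. For large $C_0$, each of $K$, $1/\eta$, $q_1$ and $t_k$ is at most $R^{1/100}$. Write $q=q_n$. Let $z=z_{hl}$ for a pair attaining the diameter, and put $\zeta_m=\E_mz$. By \eqref{eq:type}, \eqref{eq:tail} and \eqref{eq:z}, for $m,m'\in A$,
\[
|\zeta_m|\le3,\qquad|\zeta_m-\zeta_{m'}|\le5R_{mm'}/R,\qquad\|z-\zeta_m\|_{m,\sqrt R}\le R^{-1/2}.
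\]
The $\zeta_m$ include $0$ and $1$. Hence $A$ splits into nonempty sets $A_1,A_2$, of sizes $n_1,n_2$, whose values $\zeta_m$ are separated by at least $1/k$. Classes on opposite sides are at distance at least $R/(5k)$.

Let $g_1,g_2$ be the minorants for $A_1,A_2$. The induction hypothesis and \eqref{eq:loglik}, applied within $A$, give $\|g_i-a_m\|_{m,8q}\le R^C$ for $m\in A_i$. By \eqref{eq:transfer} and \eqref{eq:loglik},
\begin{equation}\label{eq:diff}
\|g_1-g_2\|_{m,4q}\le R^{C_1t_{n_2}}\qquad(m\in A_1),
\end{equation}
and symmetrically on $A_2$. The absolute integer $C_1$ does not depend on $J$ or $C_0$.

Set $r_1=4(C_1+1)t_{n_2}$, $r_2=4(C_1+1)t_{n_1}$ and $D=n_1r_1+n_2r_2$. Form two lists, where list $i$ contains $r_i$ copies of $\zeta_m$ for each $m\in A_i$. Starting from the constant one, repeatedly multiply each term by
\[
1=\frac{z-\alpha}{\beta-\alpha}+\frac{z-\beta}{\alpha-\beta},
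\]
where $\alpha$ and $\beta$ are its first unused entries of lists 1 and 2. Mark $\alpha$ as used in the first new term and $\beta$ in the second. Stop expanding a term when it exhausts a list. This yields at most $2^D$ products of at most $D$ factors.

Let $\phi_2$ be the sum of the terms that exhaust list 1, and let $\phi_1=1-\phi_2$ be the sum of the others. For $m\in A_1$,
\[
|\phi_2|\le(2k)^D|z-\zeta_m|^{r_1}(6+|z-\zeta_m|)^D,\qquad
\|\phi_2\|_{m,8q}\le(14k)^DR^{-r_1/2}\le R^{-r_1/4}.
\]
The last step uses $D\le kJ^kr_1$ and $\log R>\Lambda_*$. The symmetric bound holds for $\phi_1$ on $A_2$. Define
\[
g_A=\phi_1g_1+\phi_2g_2-\eta/4-\{\phi_1\phi_2(g_1-g_2)\}^2/\eta.
\]
For any reals with $\phi_1+\phi_2=1$ we have $\phi_1g_1+\phi_2g_2\le\max(g_1,g_2)+|\phi_1\phi_2(g_1-g_2)|$. Hence $g_A\le M_A$ everywhere. Also
\[
M_A-g_A=(M_{A_1}-g_1)+\frac\eta4+(M_A-M_{A_1})+\phi_2(g_1-g_2)+\frac{\{\phi_1\phi_2(g_1-g_2)\}^2}{\eta}.
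\]
Take $L_q(P_m)$ norms for $m\in A_1$. The first term contributes at most $(n-1)\eta$. By \eqref{eq:diff}, the last two contribute at most $R^{-1}+4R^{-2}/\eta$. The third is at most $2q\sum_{l\in A_2}e^{(a_l-a_m)/(2q)}$, which has norm at most $R^{-1}$ by \eqref{eq:aff}. The total is at most $n\eta$, and the case $m\in A_2$ is symmetric.

The order of $g_A$ is at most
\[
6D=24(C_1+1)\,t_n\,(n_1J^{-n_1}+n_2J^{-n_2})\le48(C_1+1)\,t_n/J.
\]
Taking $J=48(C_1+1)$ completes the induction.

\paragraph{Theorems \ref{thm:main} and \ref{thm:root}.} Put $u=\log s$. Sparsity gives $R\le2\sqrt s$ and $\Lambda\le3u$, so Theorem \ref{thm:R} yields the upper bound in Theorem \ref{thm:root}.

For Theorem \ref{thm:main}, Theorem \ref{thm:dense} suffices when $\Phi=k$. Otherwise $\Phi=\Psi(k,u)<k$, which forces $k\ge\log u$. Since $\Psi$ increases in $k$, we then have $\log u\le\Psi(k,u)$. Also $\Psi(k,u)\ge c\min(\sqrt k,u)\ge c\log k$, because $k\le s$. The powers of $k$ and $\Lambda$ in Theorem \ref{thm:R} are therefore absorbed. The first limit in Theorem \ref{thm:root} follows because $\Psi(k,u)=o(u)$ when $k=o(u^2)$. \qed

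\subsection{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:root}}

Fix an integer $a\ge1$. Put $n_0=2a+6$ and let $X_0\ge4n_0$. The \emph{inner centres} are the points $iX_0/n_0$ with $0\le i<n_0$. Call \emph{outer centres} $\mu_1,\ldots,\mu_\kappa$, with positive integer multiplicities $r_h$, \emph{admissible} if
\begin{gather}
\kappa\le X_0,\quad|\mu_h|\ge X_0^2,\quad|\mu_h-\mu_j|\ge|\mu_j|/X_0\ \ (j\ne h),\quad\sum_hr_hX_0/|\mu_h|\le1,\label{eq:adm1}\\
U_h:=\sum_{j\ne h}r_j\log|1-\mu_h/\mu_j|\ge(2r_h-a)\log|\mu_h|\quad\text{for all }h.\label{eq:adm2}
\end{gather}
The \emph{window} of a centre $\mu$ is $[\mu-1,\mu+1]$. The following lemma is proved in Section \ref{sec:interp}.

\begin{lemma}\label{lem:interp}
Let the outer centres be admissible, and let $G$ be a polynomial of degree less than $n_0+\sum_hr_h$. Suppose $|G|\le B$ at a point of each inner window. Suppose also that, for each $h$, $|G|\le B\mu_h^2$ at $r_h$ points of the window of $\mu_h$ that are at least $1/(3r_h)$ apart. Then $|G|\le C_aB$ on $[0,X_0]$, where $C_a$ depends only on $a$.
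\end{lemma}

\paragraph{From centres to tables.} We claim that admissible centres with $|\mu_h|\le\sqrt s/2$ give
\begin{equation}\label{eq:lower}
T_1(n_0+\kappa,s)\ge\sum_hr_h,
\end{equation}
provided $X_0$ is sufficiently large in terms of $a$. Note that $X_0\le s^{1/4}$.

Take $p=s$ variables with values $\pm1$. Let $P_0$ be uniform and put $X=s^{-1/2}\sum_jx_j$. To each centre $\mu$ associate the class $P_\mu$ in which every variable has mean $\mu/\sqrt s$. Give weight $\nu_\mu=1/(2n_0)$ to each inner class and $\nu_\mu=1/(2\kappa)$ to each outer class. Then $\log(P_\mu/P_0)=\ell_\mu(X)$, where
\[
\ell_\mu(x)=x\sqrt s\,\operatorname{artanh}(\mu/\sqrt s)+\tfrac s2\log(1-\mu^2/s).
\]
On the window of $\mu$ we have $\ell_\mu(x)=x^2/2+O(1+\mu^4/s)$.

Suppose $t<\sum_hr_h$ and some $\psi\in\mathcal L_t$ has $\KL(\pi\|\psi)\le2$. The divergence is convex in the log-linear coefficients, and $\pi$ is exchangeable. Averaging the coefficients over permutations, we may assume $\log(\psi/P_0)=g(X)$ for a polynomial $g$ of degree at most $t$.

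Since $(\log u)_+\le u$, we have $\E_\pi|\log(\psi/\pi)|\le4$ and $\E_\mu|\log(\pi/P_\mu)|\le1+\log(1/\nu_\mu)$. Hence $\E_\mu|g(X)-\ell_\mu(X)|\le5/\nu_\mu$.

The values of $X$ are $2/\sqrt s$ apart. By Stirling's formula, each value in the window of $\mu$ has $P_\mu$-probability at least $c/\sqrt s$. Thus at least $\sqrt s/3$ of them satisfy $|g-\ell_\mu|\le C/\nu_\mu$. Since $r_h\le\sqrt s/3$, in the window of $\mu_h$ we can select $r_h$ such values that are at least $1/(3r_h)$ apart.

Lemma \ref{lem:interp} now applies to $G(x)=g(x)-x^2/2$, with $B$ depending only on $a$. It gives $G\ge-C_a'$ on $[0,X_0]$. For values $x$ of $X$ in that interval, $P_0(X=x)\ge cs^{-1/2}e^{-x^2/2}$. So $\psi(0\le X\le X_0)\ge cX_0e^{-C_a'}$, which exceeds one for large $X_0$. This contradiction proves \eqref{eq:lower}.

\paragraph{Centres for Theorem \ref{thm:main}.} Let $A$ be a large absolute constant and let $1/\kappa\le\eta\le1$. Put $\beta=\sqrt\eta/180$ and $u_0=A\sqrt\kappa$. We show that any centres
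\begin{equation}\label{eq:config}
\mu_h=e^{u_h},\qquad u_h\ge e^\eta u_{h-1},\qquad r_h=\lceil e^{\beta h}\rceil\qquad(1\le h\le\kappa)
\end{equation}
are admissible with $a=63$ and $X_0=e^{u_0/2}$.

Consecutive $u_h$ differ by at least $\tau=\eta u_0$. We have $\tau\ge2\beta$, $\tau\ge\kappa^{-1/2}$ and $\tau u_0\ge A^2$. Thus $|\mu_h-\mu_j|/\mu_j\ge1-e^{-\tau}$ and $r_hX_0/\mu_h\le2/X_0$, which gives \eqref{eq:adm1} for large $A$. Next,
\[
U_h=\sum_{j<h}r_j(u_h-u_j)+\sum_{j\ne h}r_j\log(1-e^{-|u_h-u_j|}).
\]
The function $-e^{v/2}\log(1-e^{-v})$ is decreasing and integrable on $(0,\infty)$. Since $r_j\le2r_he^{\tau|j-h|/2}$, the second sum is at least $-Cr_h/\tau\ge-r_hu_h$.

If $h<3/\beta$, then $r_h\le21$ and \eqref{eq:adm2} follows. Otherwise at least $1/(2\beta)$ indices satisfy $1/\beta\le h-j\le2/\beta$. For these, $r_j\ge r_h/(2e^2)$ and $u_h-u_j\ge u_h\min(1,\eta/\beta)/2$. The first sum is then at least
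\[
r_hu_h\min(1/\beta,\eta/\beta^2)/(8e^2)\ge3r_hu_h,
\]
and \eqref{eq:adm2} holds again.

Since $\Phi\le\min(k,\log s)$, we may assume that $k$ and $s$ are large. Put $\Lambda_s=\log(\sqrt s/2)$ and choose
\[
\kappa=\min\Big\{k-132,\Big\lfloor\frac{\Lambda_s^2}{e^2A^2}\Big\rfloor\Big\},\qquad
\eta=\min\Big\{1,\frac1\kappa\log\frac{\Lambda_s}{A\sqrt\kappa}\Big\},\qquad u_h=u_0e^{\eta h}.
\]
Then $\eta\ge1/\kappa$ and $u_\kappa\le\Lambda_s$. By \eqref{eq:lower},
\[
\log T_1(k,s)\ge\beta\kappa=\frac1{180}\min\Big\{\kappa,\sqrt{\kappa\log\{\Lambda_s/(A\sqrt\kappa)\}}\Big\}\ge c\,\Phi(k,s).
\]
For the last step, if $\kappa=k-132$ the logarithm under the root is at least $c\log(1+(\log s)^2/k)$. Otherwise the minimum is at least $\sqrt\kappa\ge c\log s$.

\paragraph{Centres for Theorem \ref{thm:root}.} Fix $\alpha\in(0,1)$ and let $w(v)=e^{\alpha v}\log|1-e^{-2v}|$. This function is positive for $v\le-1$ and negative for $v>0$. Expanding the logarithm gives
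\[
I:=\int_{-\infty}^\infty w(v)\,dv=\frac2{\alpha^2}-\sum_{m\ge1}\frac4{4m^2-\alpha^2}>2-\sum_{m\ge1}\frac4{4m^2-1}=0.
\]
Choose $V,M\ge1$ with $\int_{-V}^\infty(w-|w|/M)>I/2$. Put $n=\lceil8\Lambda_s/I\rceil$ and $X_0=e^{(1-\alpha)\Lambda_s/2}$. Use the centres $\pm X_0^2e^{i/n}$ for $1\le i\le\alpha n\Lambda_s$, each with multiplicity $r_i=\lceil Me^{\alpha i/n}\rceil$. There are $O_\alpha((\log s)^2)$ of them. They lie in $[-\sqrt s/2,\sqrt s/2]$, and \eqref{eq:adm1} holds for large $s$.

For either centre of index $i$, the pair of index $j\ne i$ contributes $r_j\log|1-e^{-2(j-i)/n}|$ to $U_i$. The opposite centre contributes a positive amount. If $i>Vn$, the signs of $w$ give, for large $s$,
\[
U_i\ge Me^{\alpha i/n}\sum_{m\ge-Vn,\ m\ne0}\big(w-|w|/M\big)(m/n)\ge r_inI/4\ge2r_i\Lambda_s.
\]
The Riemann sums converge because $w$ decays exponentially and is monotone near each side of its logarithmic singularity.

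If $i\le Vn$, then $r_i=O_\alpha(1)$ and $U_i\ge-O_\alpha(\Lambda_s)$. Every centre has $\log|\mu|\ge(1-\alpha)\Lambda_s$, so \eqref{eq:adm2} holds with $a$ depending only on $\alpha$.

By \eqref{eq:lower}, $T_1(k,s)\ge cs^{\alpha^2/2}$ once $k\ge C_\alpha(\log s)^2$ and $s$ is large. Taking $\alpha$ close to one proves the lower bound. With the upper bound, it gives the second limit. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:dense}}

We use three results on multilinear polynomials $f$ of degree at most $t$ in independent uniform signs. The influence of a variable is the sum of the squared coefficients of the monomials containing it.
\begin{enumerate}
\item[(i)] For $0<\tau<1/4$ there is a decision tree, of depth bounded in terms of $t$ and $\tau$, with the following property. With probability at least $0.9$ over its leaves, the restriction of $f$ either has all influences at most $\tau$ times its variance, or takes one sign with probability at least $0.9$ (Kane, 2014; Proposition 15 of the arXiv version, building on work of Diakonikolas, Servedio, Tan and Wan).
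\item[(ii)] If the variance stays bounded and the largest influence tends to zero, replacing the signs by standard Gaussians changes the characteristic function of $f$ by $o(1)$ at each point. If the variance is one, it changes the distribution function uniformly by $o(1)$ (Mossel, O'Donnell and Oleszkiewicz, 2010).
\item[(iii)] With Gaussian inputs and $f\ne0$, $\Pr(|f|\le\theta\|f\|_2)\le Ct\theta^{1/t}$ (Carbery and Wright, 2001).
\end{enumerate}

Let $\kappa=\lfloor(k-132)/2\rfloor$, and take $u_0$, $X_0$ and the $132$ inner centres as for \eqref{eq:config}. Use the $2\kappa$ outer centres $\exp(u_0e^h)$, $1\le h\le2\kappa$, each with weight $1/(4\kappa)$. Any $\kappa$ of them satisfy \eqref{eq:config} with $\eta=1$. Each inner class has weight $\nu_*=1/264$. Build $\pi$ as before on $p$ variables. As $p\to\infty$, the ratio $\pi/P_0$, as a function of $X$, converges locally uniformly to
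\[
F(x)=\sum_\mu\nu_\mu e^{\mu x-\mu^2/2}.
\]

Fix $1\le t<e^{\kappa/180}$. Suppose that for infinitely many $p$ some $\psi=e^gP_0\in\mathcal L_t$ has $\|\pi-\psi\|_1<\eps_0$. Apply (i) to $f=g+X-\log\nu_*$, with $\tau\to0$ so slowly that the depth is $o(\sqrt p)$. By Markov's inequality, some leaf satisfies the conclusion of (i) and has conditional mean of $|e^g-\pi/P_0|$ at most $2\eps_0$ under $P_0$. Restrict to that leaf, on which $X$ is asymptotically standard normal.

For large $k$, $F/\nu_*$ is close to one on $[-2,2]$. If the absolute constant $\eps_0$ is small, it follows that $|f-X|\le0.1$ with probability at least $0.9$. So $f$ takes each sign with probability at least $0.3$, and its influences must be at most $\tau$ times its variance. Also $\Pr(|f|\le3)\ge0.8$, so (ii) and (iii) show that $\|f\|_2$ stays bounded.

Hence $g$ and $X$ have bounded norms and vanishing influences. Applying (ii) to their linear combinations, we see that along a subsequence $(g,X)$ has the same weak limit under signs and under Gaussians.

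Let $\varphi$ be the standard normal density, $J=[-1,\mu_{2\kappa}+1]$ and $H=1/\min_J\varphi$. With Gaussian inputs and large $p$, $\E\min\{|e^g-F(X)|,H\}\le3\eps_0$. Condition on the Gaussian coordinates orthogonal to $X$. For some value of these, $g$ becomes a polynomial $g_*(X)$ of degree at most $t$ obeying the same bound. The density of $X$ is at least $3\varphi/4$ on $J$ for large $p$. Thus the polynomial $G=g_*+\log\varphi$ satisfies
\begin{equation}\label{eq:L1}
\int_J\min\{|e^G-F\varphi|,1\}\,dx\le4\eps_0.
\end{equation}

On the window of $\mu$ we have $\nu_\mu/5\le F\varphi\le1/2$. Call $\mu$ bad if $|e^G-F\varphi|>\nu_\mu/10$ on at least half of its window. By \eqref{eq:L1}, the bad centres have total weight at most $40\eps_0$, which we may take below $\nu_*$. So all inner centres and at least $\kappa$ outer centres are not bad.

In each of their windows, $|G|\le\log(10/\nu_\mu)$ on a set of length at least one. For every $r$, such a set contains $r$ points at least $1/(3r)$ apart. Lemma \ref{lem:interp} gives $G\ge-C$ on $[0,X_0]$. Since $\int F\varphi=1$, the integral in \eqref{eq:L1} is then at least $e^{-C}X_0-1$. This is a contradiction for large $k$. \qed

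\subsection{Proof of Lemma \ref{lem:post}}\label{sec:post}

We use three standard facts of approximation theory.
\begin{enumerate}
\item[(F1)] A polynomial of degree $n$ bounded by one on an interval or box is bounded by $(2y)^n$ on its dilation by $y\ge1$ about the centre. This is Chebyshev's growth inequality along lines.
\item[(F2)] Parametrize an interval as an affine image of $\cos\theta$, $0\le\theta\le\pi$. Suppose two subsets are at least $1/\rho$ apart in $\theta$. Then some polynomial of degree at most $C\rho n$ has values in $[0,1]$ on the interval, is at least $1-e^{-n}$ on the first subset, and is at most $e^{-n}$ on the second. Jackson's theorem gives error $1/3$, and composition with a binomial tail polynomial reduces it.
\item[(F3)] A function of at most $k$ variables that is analytic and bounded by one when all $|\mathrm{Im}\,y_l|\le1$ has Chebyshev coefficients on $[-H,H]^k$ of size at most $2^k(1+1/H)^{-|\alpha|}$. So for $k\le L$ and $1\le H\le L^C$, a polynomial of degree $L^{C}$ approximates it there within $e^{-L^3}$.
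\end{enumerate}

Fix $h$, and write $R_l=R_{hl}$ and $z_l=z_{hl}$. Let $\rho\in[L^{C_3},e^L]$, where the absolute constant $C_3\ge100$ is chosen below. Call class $l$ \emph{near} if $R_l\le L^7$, \emph{intermediate} if $L^7<R_l\le\rho$, and \emph{far} if $R_l>\rho$.

\paragraph{Step 1: near and intermediate classes.} Consider the statistics $(a_l-a_h)/L^C$ for near $l\ne h$, and $R_lz_l$ for intermediate $l$. By \eqref{eq:loglik} and \eqref{eq:z}, each has type $(1,1)$ at $h$. Apart from its constant, split each such $Z$ into the nonnegative pieces
\[
\sum_j|Z_j|\,1(b/2<\pm Z_j\le b),\qquad b\in\{1,\tfrac12,\tfrac14,\ldots\},\ b>1/\rho,
\]
taken with the appropriate signs, and a remainder, to which we assign $b=1/\rho$. There are at most $4L$ pieces per statistic. Each piece $U$ has type $(1,b)$ at $h$, and the nonnegative pieces have $\E_hU\le2/b$.

Let $Y$ be the least $y\ge0$ such that $|U-\E_hU|\le4(y+by^2)$ for every piece. By \eqref{eq:tail},
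\begin{equation}\label{eq:Y}
P_m(Y>y)\le8L^2e^{-y^2}\qquad(y\ge R_m).
\end{equation}
Let $\mathcal E$ be the event that $|U-\E_hU|\le16L^4$ for every piece. On $\mathcal E$ we have $|a_l-a_h|\le H=L^C$ for near $l$, and $|z_l|<1/2$ for intermediate $l$.

When $Y\le\rho$, a nonnegative piece lies in $[0,10b\rho^2]$, and a remainder lies within $8\rho$ of its mean. Parametrize these intervals as in (F2). For a nonnegative piece with $|U-\E_hU|\le16L^4$,
\[
|dU/d\theta|\le\{10b\rho^2(2/b+16L^4)\}^{1/2}\le14L^2\rho.
\]
For a remainder, $|dU/d\theta|\le8\rho$. Hence the sets $|U-\E_hU|\le8L^4$ and $|U-\E_hU|\ge16L^4$ are at least $1/\rho$ apart in $\theta$. Let $\chi_U$ be the polynomial in $U$ given by (F2) for these sets. When $Y>\rho$, (F1) gives $|\chi_U|\le(2Y/\rho)^{2\deg\chi_U}$.

Put $f=(\sum_{l\text{ near}}e^{a_l-a_h})^{-1/2}$, so that $\sqrt{\omega_h}\le f\le1$. As a function of the differences $a_l-a_h$, it satisfies (F3), because the sum has real part at least one. Let $S$ be its polynomial approximation on the box of half-width $H$. By (F1), $|S|\le\max(Y,\rho)^{L^C}$ everywhere. In particular $|S|\le\exp(L^C)$ when $Y\le\rho$.

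Choose $n$ in (F2) to be a sufficiently large fixed power of $L$, and let $v_0=S\prod_U\chi_U$. There is an absolute $C_2$, independent of $C_3$, such that $v_0$ has order at most $t_0=\rho L^{C_2}$ and
\begin{equation}\label{eq:v0}
\begin{aligned}
|v_0-f|&\le2e^{-L^3}&&\text{if }Y\le L^2,\\
|v_0|&\le f1_{\mathcal E}+2e^{-L^3}&&\text{if }Y\le\rho,\\
|v_0|&\le(eY/\rho)^{t_0}&&\text{if }Y>\rho.
\end{aligned}
\end{equation}
Fix $C_3$ so large that $10t_0\le\rho^{5/4}$.

Let $\mathcal G$ be the event that
\[
Y\le L^2,\qquad|z_l|\le8L^2/R_l\text{ for all far }l,\qquad\sum_{l\text{ not near}}e^{a_l-a_h}\le e^{-L^3}.
\]
By \eqref{eq:tail}, \eqref{eq:aff} and \eqref{eq:Y}, $P_h(\mathcal G^c)\le e^{-L^4/2}$. On $\mathcal G$ we have $|v_0-\sqrt{\omega_h}|\le3e^{-L^3}$.

Cell by cell, $P_m\omega_h\le KP_h$ for all $m$, and $P_mf^2\le KP_h$ for near $m$. For intermediate $m$, \eqref{eq:tail} and \eqref{eq:z} give $P_m(\mathcal E)\le P_m(z_m<1/2)\le2e^{-L^4}$. Therefore
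\begin{equation}\label{eq:offG}
\|\sqrt{\omega_h}1_{\mathcal G^c}\|_{m,2L}\le e^{-L^3/5},\qquad\|f1_{\mathcal E\setminus\mathcal G}\|_{m,2L}\le e^{-L^3/5}\qquad(R_m\le\rho).
\end{equation}
For these $m$, \eqref{eq:mom}, \eqref{eq:Y} and \eqref{eq:v0} give
\[
\E_m(|v_0|^{2L};Y>\rho)\le16L^2e^{2Lt_0-\rho^2}\le e^{-\rho^2/2}.
\]
For far $m$ we apply \eqref{eq:mom} with $y_0=R_m$ instead. Together these estimates yield
\begin{equation}\label{eq:step1}
\|v_0-\sqrt{\omega_h}\|_{m,2L}\le e^{-L^2}\quad(R_m\le\rho),\qquad\|v_0\|_{m,2L}\le R_m^{t_0}\quad(R_m>\rho).
\end{equation}

\paragraph{Step 2: far classes.} Let $\phi(z)=(1-z^2)^2(1-z^2/64)^{128}$, a nonnegative polynomial of degree $260$. It is at most one on a neighbourhood of $[-8,8]$. So there is an absolute $\gamma\ge1$ with $\phi(z)\le\max(1,|z|/8)^\gamma$ for all $z$. Also $1-\phi(z)\le Cz^2$ and $\phi(z)\le C|1-z|^2(1+|1-z|)^{258}$.

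Label the far classes so that $R_1\le R_2\le\cdots$, and put $u_i=\log R_i$ and $u_0=\log\rho$. If there are far classes, we require $u_0\ge A_0\sqrt k$, where $A_0=8\sqrt{6\gamma}$. Define
\begin{equation}\label{eq:rec}
r_i=\Big\lceil9t_0+6\gamma\sum_{j<i}r_j\log(u_i/u_j)\Big\rceil,\qquad B=\prod_i\phi(z_i)^{r_i}.
\end{equation}

To bound $r_i$, expand the recursion over chains $j_1<\cdots<j_n<i$. There are at most $k^n/n!$ chains of length $n$. The $n$ logarithms along a chain sum to at most $V_i=\log(u_i/u_0)$, so their product is at most $V_i^n/n!$. Hence
\begin{equation}\label{eq:r}
r_i\le10t_0\sum_{n\ge0}\frac{(6\gamma kV_i)^n}{(n!)^2}\le10t_0\exp\big(2\sqrt{6\gamma kV_i}\big)\le R_i^{3/2}.
\end{equation}
The last step uses $\sqrt{V_i}\le u_i/u_0$ and $10t_0\le\rho^{5/4}$.

Let $Q=2L^4$. For $y\ge\max(R_m,R_j)$, \eqref{eq:tail} gives $P_m(|z_j|>8y^2/R_j^2)\le2e^{-y^2}$. By \eqref{eq:r}, $2\gamma r_jQ\le R_j^2$. So \eqref{eq:mom} yields, for every class $m$,
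\[
\|\phi(z_j)^{r_j}\|_{m,Q}\le\max(1,R_m/R_j)^{2\gamma r_j}(1+4e^{-\rho^2}).
\]
Under $P_i$, the factor of index $i$ is much smaller. For $y\ge y_0=R_i^{4/5}$, with probability at least $1-2e^{-y^2}$,
\[
|1-z_i|\le8R_i^{-1/5}(y/y_0)^2,\qquad\text{and so}\qquad\phi(z_i)\le CR_i^{-2/5}(y/y_0)^{520}.
\]
Since $520r_iQ\le y_0^2$, \eqref{eq:mom} gives $\|\phi(z_i)^{r_i}\|_{i,Q}\le R_i^{-r_i/3}$.

There are at most $L$ factors in $B$. H\"older's inequality and \eqref{eq:rec} give
\begin{align*}
\|B\|_{m,2L^3}&\le(1+4e^{-\rho^2})^L&&(R_m\le\rho),\\
\|B\|_{i,2L^3}&\le2\exp\Big\{-r_iu_i/3+2\gamma\sum_{j<i}r_j(u_i-u_j)\Big\}\le2R_i^{-3t_0}&&(i\text{ far}),
\end{align*}
where we used $u_i-u_j\le u_i\log(u_i/u_j)$. On $\mathcal G$ we have $0\le1-B\le CL^4\sum_ir_i/R_i^2\le1/e$.

Set $B^*=1-(1-B)^{L^2}$ and $v_h=v_0B^*$. Then $|B^*-1|\le e^{-L^2}$ on $\mathcal G$, and $|B^*|\le L^2(B+B^{L^2})$ everywhere. Thus $\|B^*\|_{m,2L}\le4L^2$ when $R_m\le\rho$, and $\|B^*\|_{i,2L}\le4L^2R_i^{-3t_0}$ for far $i$.

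For $R_m\le\rho$, write
\[
v_h-\sqrt{\omega_h}=(v_0-\sqrt{\omega_h})B^*+\sqrt{\omega_h}(B^*-1).
\]
By \eqref{eq:offG} and \eqref{eq:step1}, its $L_L(P_m)$ norm is at most $CL^2e^{-L^2}\le e^{-L}$. For far $i$, \eqref{eq:step1} gives $\|v_h\|_{i,L}\le4L^2R_i^{-2t_0}$, and \eqref{eq:aff} gives $\|\sqrt{\omega_h}\|_{i,L}\le(\sqrt Ke^{-\rho^2/2})^{1/L}$. Their sum is also at most $e^{-L}$.

\paragraph{Step 3: the order.} The order of $v_h$ is at most $t_0+260L^2\sum_ir_i$. First take $\rho=\max(L^{C_3},R)$. There are no far classes, and the order is at most $L^C(1+R)$. If $\Lambda^2\le k$, this is at most $L^Ce^{C\Psi(k,\Lambda)}$, because then $\Lambda\le C\Psi(k,\Lambda)$.

If $\Lambda^2>k$, we may instead take $\rho=\max(L^{C_3},e^{A_0\sqrt k})$. By \eqref{eq:r}, the order is at most
\[
L^C\exp\Big\{A_0\sqrt k+C\sqrt{k\log(\Lambda/\sqrt k)}\Big\}\le L^Ce^{C\Psi(k,\Lambda)}.
\]
Both choices satisfy $\rho\le e^L$ once $L$ exceeds an absolute constant. Using the better one proves the lemma. \qed

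\subsection{Proof of Lemma \ref{lem:interp}}\label{sec:interp}

Use the given $n_0+\sum_hr_h$ points as nodes. For $x\in[0,X_0]$, Lagrange's formula reads
\[
G(x)=\sum_\xi G(\xi)\prod_{\xi'\ne\xi}\frac{x-\xi'}{\xi-\xi'}.
\]
Suppose first that $\xi$ is an inner node. Each factor from another inner node has modulus at most $4n_0$. Each factor from the window of $\mu_j$ has modulus at most $1+4X_0/|\mu_j|$. By \eqref{eq:adm1}, the inner nodes contribute at most $C_aB$ in total.

Now let $\xi$ lie in the window of $\mu_h$, and write $r=r_h$. The inner nodes give a product of modulus at most $(4|\mu_h|^{-1/2})^{n_0}=4^{n_0}|\mu_h|^{-a-3}$.

If $i$ nodes of the same window lie to the left of $\xi$, the denominators from that window have product at least
\[
(3r)^{-(r-1)}\,i!\,(r-1-i)!\ge(6r)^{-(r-1)}(r-1)!\ge e^{-3r}.
\]
The factors from that window therefore have product at most $(2e^3|\mu_h|)^r\le|\mu_h|^{2r}$.

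For $\xi'$ in the window of $\mu_j$ with $j\ne h$, \eqref{eq:adm1} gives
\[
\Big|\frac{x-\xi'}{\xi-\xi'}\Big|\le\frac{1}{|1-\mu_h/\mu_j|}\cdot\frac{1+2X_0/|\mu_j|}{1-2X_0/|\mu_j|}.
\]
These factors have product at most $Ce^{-U_h}\le C|\mu_h|^{a-2r}$, by \eqref{eq:adm1} and \eqref{eq:adm2}.

Since $|G(\xi)|\le B\mu_h^2$, the node $\xi$ contributes at most $C_aB/|\mu_h|$. Summing over the outer nodes and using $\sum_hr_h/|\mu_h|\le1$ completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bazzi, L. (2009), ``Polylogarithmic independence can fool DNF formulas,'' \emph{SIAM Journal on Computing}, 38, 2220--2272.
\item Carbery, A., and Wright, J. (2001), ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Mathematical Research Letters}, 8, 233--248.
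\item Chen, S., Kontonis, V., and Shah, K. (2024), ``Learning general Gaussian mixtures with efficient score matching,'' arXiv:2404.18893.
\item Chen, S., and Moitra, A. (2019), ``Beyond the low-degree algorithm: mixtures of subcubes and their applications,'' \emph{Proceedings of STOC}; arXiv:1803.06521.
\item Csisz\'ar, I., and Shields, P. (2004), ``Information theory and statistics: a tutorial,'' \emph{Foundations and Trends in Communications and Information Theory}, 1, 417--528.
\item Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., and Viola, E. (2010), ``Bounded independence fools halfspaces,'' \emph{SIAM Journal on Computing}, 39, 3441--3462.
\item Dunson, D., and Xing, C. (2009), ``Nonparametric Bayes modeling of multivariate categorical data,'' \emph{Journal of the American Statistical Association}, 104, 1042--1051.
\item Gatmiry, K., Kelner, J., and Lee, H. (2024), ``Learning mixtures of Gaussians using diffusion models,'' arXiv:2404.18869.
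\item Johndrow, J., Bhattacharya, A., and Dunson, D. (2017), ``Tensor decompositions and sparse log-linear models,'' \emph{The Annals of Statistics}, 45, 1--38.
\item Kahle, T. (2010), ``Neighborliness of marginal polytopes,'' \emph{Beitr\"age zur Algebra und Geometrie}, 51, 45--56.
\item Kane, D. (2014), ``The correct exponent for the Gotsman--Linial conjecture,'' \emph{Computational Complexity}, 23, 151--175; arXiv:1210.1283.
\item Moitra, A., and Valiant, G. (2010), ``Settling the polynomial learnability of mixtures of Gaussians,'' \emph{Proceedings of FOCS}; arXiv:1004.4223.
\item Mont\'ufar, G. (2013), ``Mixture decompositions of exponential families using a decomposition of their sample spaces,'' \emph{Kybernetika}, 49, 23--39.
\item Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010), ``Noise stability of functions with low influences: invariance and optimality,'' \emph{Annals of Mathematics}, 171, 295--341.
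\item Newman, D. (1964), ``Rational approximation to $|x|$,'' \emph{Michigan Mathematical Journal}, 11, 11--14.
\item Paturi, R. (1992), ``On the degree of polynomials that approximate symmetric Boolean functions,'' \emph{Proceedings of STOC}, 468--474.
\item Zhou, J., Bhattacharya, A., Herring, A., and Dunson, D. (2013), ``Bayesian factorizations of big sparse tensors,'' arXiv:1306.1598.
\end{list}
\end{document}
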